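\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{microtype}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Lam}{\Lambda}
\newcommand{\Cat}{\mathcal{C}}
\newcommand{\Pers}{\mathcal{P}}
\newcommand{\vect}{\mathbf{vect}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}

\title{Stability Forces Functoriality in Multiparameter Persistence: Rigidity, Exterior Powers, and Top-$K$ Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Stability Forces Functoriality in Multiparameter Persistence}
\authorrunning{}
\institute{}

\maketitle

\begin{abstract}
Persistent homology and its exterior powers are stable, and they commute with monotone rescalings of the parameters. We determine all module-valued invariants with these two properties, for persistence modules and diagrams of spaces with bounded support. With two or more parameters, every such invariant is a single functor applied pointwise, although it is given only on isomorphism classes. It follows that every such operation on persistence modules has the fibered barcode of a direct sum of exterior powers, and over $\Q$ is a direct sum of Schur functors. It also follows that no nonzero invariant of this kind takes values in barcodes. With one parameter the theorem fails, and we classify the operations that occur. Finally, we show that the Top-$K$ length vectors of the exterior powers of a barcode determine those of all these operations, and that they record exactly the distribution functions of the persistence landscapes.
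\end{abstract}

\section{Introduction}

Persistent homology is obtained by applying a functor at each value of the parameter. The same recipe gives the exterior powers $\Lam^iM$ of a persistence module, which Maruyama \cite{Mar25} proposed as higher-order features, together with an algorithm for their $K$ longest bars.\footnote{As in \cite{Mar25}, exterior powers are taken pointwise. Exterior powers over the polynomial ring, studied in \cite{SV13,VC13}, are a different construction.} Whatever functor is used, the result has two useful properties. It is stable in the interleaving distance \cite{BS14,BdSS15}. It also commutes with monotone rescalings, so that replacing a radius by its square, or a density by its logarithm, only relabels the axes.

This leaves open which other constructions have these properties. Are exterior powers one choice among many, and do their bar lengths miss information that another operation would reveal? The question is most pressing for several parameters. There homology has no barcode \cite{CZ09} and is generically indecomposable \cite{BSc22}, and one might hope that some recipe other than a pointwise functor behaves better.

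We prove that for several parameters there is no other recipe. This is a converse to the stability theorem of Bubenik, de Silva and Scott \cite{BS14,BdSS15}, and we know of no earlier converse. The closest result in spirit is the classification of clustering schemes by Carlsson and M\'emoli \cite{CM13}, where functoriality is an axiom. Here it is the conclusion. The resulting role of exterior powers resembles their role among operations in $K$-theory \cite{Ati66}, and the role of monomials in Schoenberg's theorem on positivity preservers \cite{Sch42}.

Our contributions are the following: (i) for $d\ge2$ parameters, every continuous, rescaling-equivariant, module-valued invariant is induced by a unique functor (Theorem~\ref{thm:main}); (ii) every such operation on modules has the rank invariant of a sum of exterior powers, with a complete list over $\Q$ (Theorem~\ref{thm:exterior}), and no nonzero such invariant produces barcodes (Theorem~\ref{thm:nobarcode}); (iii) for $d=1$ the operations correspond to convex sequences, and all are $1$-Lipschitz (Theorem~\ref{thm:one}); (iv) we identify the information carried by the Top-$K$ length vectors (Theorem~\ref{thm:topk}).

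We first state the main theorem and reduce it to finite grids. We then develop structural lemmas and construct the functor. The classification, the sharpness of the hypotheses and the Top-$K$ results follow in that order.

\section{Basic Concepts and Main Theorem}\label{sec:prelim}

Fix a field $k$, and let $\vect$ be the category of finite-dimensional $k$-vector spaces. Throughout, $\Cat$ is a category with a zero object $0$, finite products, finite coproducts, and countably many isomorphism classes of objects. The main examples are $\vect$ and the category of finite pointed simplicial sets. Finite pointed sets and finitely generated abelian groups also qualify.

\subsection{Diagrams and admissible invariants}

A \emph{grid} is a product $T=T_1\times\dots\times T_d$ of nonempty finite chains. A \emph{grid map} is a product of $d$ order-preserving maps. A \emph{diagram} is a functor $N\colon T\to\Cat$, with structure maps $N(z\le w)$, and a \emph{module} is a functor to $\vect$.

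Let $T_j=\{1,\dots,n_j\}$, and choose real \emph{cut points} $a=(a^j_0\le\dots\le a^j_{n_j})_{j\le d}$. Define $N_a\colon\R^d\to\Cat$ by
\[
N_a(z)=N(i_1,\dots,i_d)\quad\text{if } a^j_{i_j-1}\le z_j<a^j_{i_j}\text{ for all }j,
\]
and by $N_a(z)=0$ elsewhere. Let $\Pers_d(\Cat)$ be the set of isomorphism classes of such functors. Thus $\Pers_d(\vect)$ consists of the finitely presented $d$-parameter modules with bounded support, and $\Pers_1(\vect)$ consists of the finite barcodes with finite bars. A finite multifiltered complex gives a diagram of pointed simplicial sets after adding a base point and truncating at a horizon.

Write $d_I$ for the interleaving distance \cite{BdSS15,Les15}. The structure maps of $N$ give
\begin{equation}\label{eq:cuts}
d_I(N_a,N_{a'})\le\|a-a'\|_\infty .
\end{equation}
We use Lesnick's theorem that finitely presented modules at interleaving distance zero are isomorphic \cite[Section~6]{Les15}. A \emph{rescaling} is a map $g=g_1\times\dots\times g_d$, where each $g_j$ is an increasing homeomorphism of $\R$.

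\begin{definition}
A map $\Psi\colon\Pers_d(\Cat)\to\Pers_d(\vect)$ is \emph{admissible} if it is continuous for $d_I$ and $\Psi(M\circ g)\cong\Psi(M)\circ g$ for all $M$ and all rescalings $g$. When $\Cat=\vect$ we call it an admissible \emph{operation}.
\end{definition}

Note that $\Psi$ is not given on morphisms. It need not be additive or related to homology.

\begin{theorem}[Rigidity]\label{thm:main}
Let $d\ge2$. A map $\Psi\colon\Pers_d(\Cat)\to\Pers_d(\vect)$ is admissible if and only if there is a functor $F\colon\Cat\to\vect$ with $F(0)=0$ such that
\[
\Psi(M)\;\cong\;F\circ M\qquad\text{for all }M .
\]
The functor $F$ is unique up to natural isomorphism. In particular, every admissible $\Psi$ is $1$-Lipschitz.
\end{theorem}

A functor carries $\varepsilon$-interleavings to $\varepsilon$-interleavings, which gives the ``if'' direction and the Lipschitz bound. The rest is proved in Section~\ref{sec:functor}.

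\subsection{Reduction to grids}

Continuity lets us pass from rescalings to maps that collapse intervals. For persistent homology itself, equivariance under such maps is used in \cite{LT22}.

\begin{lemma}\label{lem:grid}
Let $d\ge1$ and let $\Psi$ be admissible. For each diagram $N$ on a grid $T$ there is a module $\Psi N$ on $T$, unique up to isomorphism, with $\Psi(N_a)\cong(\Psi N)_a$ for all $a$. Moreover $\Psi0=0$, and
\begin{equation}\label{eq:natural}
\Psi(N\circ\gamma)\;\cong\;(\Psi N)\circ\gamma\qquad\text{for every grid map }\gamma .
\end{equation}
\end{lemma}

\begin{proof}
Call $t$ \emph{critical} for a module in direction $j$ if, for all small $\eta>0$, some structure map that changes only the $j$-th coordinate, from $t-\eta$ to $t$, is not invertible. A module in $\Pers_d(\vect)$ has finitely many critical values.

Fix strictly increasing cut points $a$. Every rescaling that fixes them fixes $N_a$, and so preserves the critical values of $\Psi(N_a)$. Any other real number has an infinite orbit under these rescalings. Hence all critical values are cut points. As the support is bounded, $\Psi(N_a)\cong N'_a$ for a module $N'$ on $T$, unique up to isomorphism. Put $\Psi N=N'$. Likewise $\Psi(0)$ has no critical values, so it is zero.

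By equivariance, $\Psi(N_a)\cong N'_a$ for all strictly increasing $a$. By \eqref{eq:cuts}, continuity and Lesnick's theorem, this extends to all $a$. Letting cut points coincide restricts both $N$ and $N'$ to a subgrid, which proves \eqref{eq:natural} for injective $\gamma$. If $\gamma$ is surjective, then $(N\circ\gamma)_a=N_{a'}$, where $a'$ is obtained by omitting cut points, and the same holds for $N'$. This proves \eqref{eq:natural} for surjective $\gamma$. Every grid map is a composite of these two kinds.
\qed
\end{proof}

We write $\Psi N$ for any representative of its class. Restricting to one point shows that $\dim\Psi N(z)=\varphi(N(z))$ for a function $\varphi$ on the objects of $\Cat$.

\begin{lemma}\label{lem:split}
Let $z\le w$ differ in one coordinate. If $N(z\le w)$ has a left inverse, then $\Psi N(z\le w)$ is injective. If it has a right inverse, then $\Psi N(z\le w)$ is surjective.
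\end{lemma}

\begin{proof}
By \eqref{eq:natural} we may restrict to $\{z,w\}$. An arrow with a left inverse is the restriction of a chain $X\to Y\to X$ whose composite is the identity. The restriction of this chain to its two ends is pulled back from one point. By \eqref{eq:natural}, $\Psi$ therefore turns the chain into one with invertible composite, whose first map is injective. The second claim is symmetric.
\qed
\end{proof}

\section{Structural Lemmas}\label{sec:structure}

In this section and the next, $d\ge2$ and $\Psi$ is admissible. The difficulty is that the isomorphisms in \eqref{eq:natural} are arbitrary and need not be compatible with one another. We avoid choosing them coherently by placing whatever must be compared inside a single diagram.

Write $T=T_1\times T'$, and call $\{x\}\times T'$ the \emph{slice} at $x$.

\subsection{Morphisms, images and kernels}

A morphism of diagrams on $T$, restricted to a slice, is a diagram on the grid $\{0<1\}\times T'$. So $\Psi$ can be applied to it.

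\begin{lemma}[Sweeping]\label{lem:sweep}
For every morphism $f\colon N\to N'$ of diagrams on $T$ there is a morphism $\hat f\colon\Psi N\to\Psi N'$ such that, for every $x\in T_1$,
\[
\hat f|_x\;\cong\;\Psi(f|_x)\qquad\text{as modules on }\{0<1\}\times T'.
\]
In particular, $\hat f_z$ is injective if $f_z$ has a left inverse, and surjective if $f_z$ has a right inverse.
\end{lemma}

\begin{proof}
Let $T_1=\{1,\dots,n\}$. Let $H_x$ equal $N$ on the slices $\le x$ and $N'$ on the slices $>x$, the two parts being connected by $f$. Then $H_n=N$ and $H_0=N'$.

Replace $x\in T_1$ by two elements $x^-<x^+$. On this larger grid let $J_x$ equal $N$ up to $x^-$ and $N'$ from $x^+$ on. Deleting $x^+$ gives $H_x$, and deleting $x^-$ gives $H_{x-1}$. The structure maps of $\Psi J_x$ from $x^-$ to $x^+$, together with identities on the other slices, form a morphism between the two corresponding restrictions of $\Psi J_x$. By \eqref{eq:natural} we obtain a morphism $\Psi H_x\to\Psi H_{x-1}$. It is invertible off the slice at $x$, and on that slice it is isomorphic to $\Psi(f|_x)$.

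Let $\hat f$ be the composite of these $n$ morphisms. The last claim follows from Lemma~\ref{lem:split}.
\qed
\end{proof}

\begin{lemma}[Comparison]\label{lem:compare}
Let $N$ be a diagram.
\begin{enumerate}
\item[(a)] If $z,z'\le w$ and $N(z\le w)=N(z'\le w)\circ h$ for some arrow $h$ of $\Cat$, then $\im\Psi N(z\le w)\subseteq\im\Psi N(z'\le w)$.
\item[(b)] If $w\le z,z'$ and $N(w\le z)=h\circ N(w\le z')$ for some arrow $h$ of $\Cat$, then $\ker\Psi N(w\le z')\subseteq\ker\Psi N(w\le z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), put $A=N(z)$ and $A'=N(z')$, and define a diagram $N_1$ as follows. For $u\ge w$ let $N_1(u)=A'$. For other $u$ let $N_1(u)$ be the coproduct of $A$, included if $z\le u$, and $A'$, included if $z'\le u$. The structure maps are identities, coproduct inclusions and restrictions of $(h,1)\colon A\sqcup A'\to A'$.

By hypothesis, the structure maps of $N$ define a morphism $f\colon N_1\to N$. Its component $f_z$ has a right inverse, namely the inclusion of $A$ if $z\ne w$, and $h$ if $z=w$. So $\hat f_z$ is surjective, and
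\[
\im\Psi N(z\le w)\subseteq\im\hat f_w .
\]

Let $N_2$ equal $A'$ on $\{u\ge z'\}$ and $0$ elsewhere. The evident morphism $N_2\to N_1$ is the identity at $w$. By Lemmas~\ref{lem:split} and~\ref{lem:sweep}, the composite $\Psi N_2(z')\to\Psi N_2(w)\to\Psi N_1(w)$ is bijective. It factors through $\Psi N_1(z')$, so $\Psi N_1(z'\le w)$ is surjective. Hence $\im\hat f_w\subseteq\im\Psi N(z'\le w)$.

We have used only \eqref{eq:natural} and the assumptions on $\Cat$. These are preserved when we reverse all grids, replace $\Cat$ by its opposite and dualize the vector spaces. This turns (a) into (b).
\qed
\end{proof}

\subsection{Banded diagrams}

A diagram $N$ is \emph{banded over} an object $V$ if, for a chosen $o\in T'$, it is constant with value $V$ on the line $T_1\times\{o\}$. By Lemma~\ref{lem:split}, the structure maps identify all values of $\Psi N$ on this line with one vector space $W$.

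For $t\le o$, we say that $N$ \emph{displays} the arrow $a=N((x,t)\le(x,o))$ into $V$, and we let $W(a)\subseteq W$ be the image of $\Psi N(x,t)$. For $t\ge o$, it displays the arrow $b=N((x,o)\le(x,t))$ out of $V$, and we let $Z(b)\subseteq W$ be the kernel of $W\to\Psi N(x,t)$.

Apply Lemma~\ref{lem:compare} at the last and at the first point of the line. It shows that these subspaces do not depend on where an arrow is displayed, and that for displayed arrows
\begin{equation}\label{eq:monotone}
W(ah)\subseteq W(a),\qquad Z(b)\subseteq Z(hb).
\end{equation}

\begin{lemma}[Joining]\label{lem:join}
Let $N_1,N_2$ be banded over $V_1,V_2$, and let $f\colon V_1\to V_2$. There is a linear map $\theta\colon W_1\to W_2$ such that
\[
\theta\,W_1(a)=W_2(fa),\qquad Z_1(bf)=\theta^{-1}Z_2(b),
\]
whenever the arrows involved are displayed. If $f$ is an identity, then $\theta$ is bijective, and $N_1,N_2$ are restrictions of one banded diagram that displays every arrow displayed by either.
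\end{lemma}

\begin{proof}
Let $T^1,T^2$ be the two grids. In the first coordinate, put $T^1_1$ before $T^2_1$. In each coordinate $j\ge2$, identify the two values $o_j$ and use the order
\[
(T^2_j)_{<o_j}\;<\;(T^1_j)_{<o_j}\;<\;o_j\;<\;(T^2_j)_{>o_j}\;<\;(T^1_j)_{>o_j}.
\]
For a point $t=(t_2,\dots,t_d)$, let $\lfloor t\rfloor$ be obtained by rounding each coordinate down to $T^1_j$, and $\lceil t\rceil$ by rounding up to $T^2_j$, when this is possible. Set
\[
N(x,t)=N_1(x,\lfloor t\rfloor)\ \text{ for }x\in T^1_1,\qquad
N(x,t)=N_2(x,\lceil t\rceil)\ \text{ for }x\in T^2_1,
\]
with value $0$ when the rounding is undefined.

If both roundings exist, then $\lfloor t\rfloor\le o\le\lceil t\rceil$. In that case we connect the last slice of the first part to the first slice of the second by
\[
N_1(x,\lfloor t\rfloor)\to V_1\xrightarrow{\,f\,}V_2\to N_2(x',\lceil t\rceil).
\]
Otherwise we use the zero arrow. To check naturality, let $t\le t'$. If $\lfloor t\rfloor$ or $\lceil t'\rceil$ is undefined, the square starts or ends at $0$. If not, all four roundings exist, and both routes are the same composite through $f$. So $N$ is a diagram, and it restricts to $N_1$ and $N_2$.

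Identify the corresponding restrictions of $\Psi N$ with $\Psi N_1$ and $\Psi N_2$, and let $\theta$ be the structure map of $\Psi N$ along the line. Lemma~\ref{lem:compare}, applied at the two ends of the line, gives the two identities. If $f$ is an identity, then $N$ is banded and $\theta$ is bijective.
\qed
\end{proof}

A chain $A\to V\to B$ placed in the second direction is banded over $V$. By joining such chains, we can \emph{enlarge} a banded diagram to display any further finite set of arrows. This does not change $W$ or the subspaces already defined, up to isomorphism.

\begin{lemma}[Exchange]\label{lem:exchange}
Suppose that a diagram banded over $V$ displays $s\colon X\to V$, $s'\colon Y\to V$, $p\colon V\to Y$ and $q\colon V\to Y'$, and that $ps'=1$.
\begin{enumerate}
\item[(a)] $W=W(s')\oplus Z(p)$ and $\dim W(s')=\varphi(Y)$.
\item[(b)] If $qs=qs'ps$, then $W(s)\subseteq W(s')+\bigl(Z(p)\cap Z(q)\bigr)$.
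\end{enumerate}
\end{lemma}

\begin{proof}
For displayed arrows $a\colon A\to V$ and $b\colon V\to B$, let $r(a,b)$ be the rank of $W(a)\to W/Z(b)$. By Lemma~\ref{lem:join} it can be computed in the chain $A\to V\to B$. By \eqref{eq:natural} it is therefore the rank of the map that $\Psi$ assigns to the single arrow $ba$, placed in the second direction. If $ba$ factors through $Y$, inserting $Y$ gives $r(a,b)\le\varphi(Y)$. If $ba=1_Y$, then $r(a,b)=\varphi(Y)$.

Now $r(s',p)=\varphi(Y)$, while $\dim W(s')$ and $\dim W/Z(p)$ are at most $\varphi(Y)$. This proves (a).

For (b), enlarge the diagram to display
\[
a=(s,s')\colon X\sqcup Y\to V,\qquad b=(p,q)\colon V\to Y\times Y'.
\]
The hypothesis says that $ba=(1,qs')\circ(ps,1)$, which factors through $Y$. So $r(a,b)\le\varphi(Y)$. By \eqref{eq:monotone} we have $W(s)+W(s')\subseteq W(a)$ and $Z(b)\subseteq Z(p)\cap Z(q)$. By (a), the image of $W(s')$ in $W/Z(b)$ already has dimension $\varphi(Y)$. Hence $W(a)\subseteq W(s')+Z(b)$.
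\qed
\end{proof}

\subsection{Reading an arbitrary diagram from a banded one}

We next write a diagram as the image of a free diagram in a cofree one, in the manner of Miller's flange presentations \cite{Mil20}.

Let $M$ be a diagram on $T$. Let $V$ be a finite product in which each $M(z)$, $z\in T$, occurs as a separate factor, with projection $p_z$. Let $s_z\colon M(z)\to V$ have component $M(z\le w)$ at each $w\ge z$, and zero components elsewhere. Define
\[
a_z=(s_u)_{u\le z}\colon\coprod_{u\le z}M(u)\to V,\qquad
b_z=(p_w)_{w\ge z}\colon V\to\prod_{w\ge z}M(w).
\]

\begin{proposition}\label{prop:read}
There is a diagram banded over $V$, displaying all $a_z$ and $b_z$, for which $\Psi M$ is isomorphic to the module
\[
G(z)=\bigl(W(a_z)+Z(b_z)\bigr)/Z(b_z),
\]
with structure maps induced by the identity of $W$.
\end{proposition}

\begin{proof}
For $j\ge2$, replace $T_j$ by a chain $T_j^-<\{o_j\}<T_j^+$, where $T_j^\pm$ are copies of $T_j$. Each $z\in T$ then has a lower copy $z^-$ and an upper copy $z^+$, both in the same slice. The lower copies form a down-set and the upper copies form an up-set. Put
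\[
E(z^-)=\coprod_{u\le z}M(u),\qquad E(z^+)=\prod_{w\ge z}M(w),
\]
and $E=V$ at all other points. The $a_z$ are compatible with the coproduct inclusions, and the $b_z$ with the projections. So these arrows make $E$ a diagram banded over $V$.

Let $M^+$ equal $M$ on the upper copies and $0$ elsewhere. The arrows $\iota_z=b_zs_z\colon M(z)\to E(z^+)$ form a morphism $\iota\colon M^+\to E$. Each $\iota_z$ has a left inverse, the projection to $M(z)$. Moreover $b_za_z=\iota_z\pi_z$, where $\pi_z=(M(u\le z))_{u\le z}$ has a right inverse. Thus $\iota_z$ and $E(z^-\le z^+)=b_za_z$ factor through each other.

Take $\hat\iota\colon\Psi M^+\to\Psi E$ from Lemma~\ref{lem:sweep}. It is injective at $z^+$. Applying Lemma~\ref{lem:compare}(a) to the diagram $\iota|_x$, where $x=z_1$, gives
\[
\im\hat\iota_{z^+}=\im\Psi E(z^-\le z^+).
\]
The right side is the image of $W(a_z)$ under $W\to\Psi E(z^+)$. These maps have kernels $Z(b_z)$ and commute with the structure maps. So the restriction of $\Psi M^+$ to the upper copies is isomorphic to $G$. By \eqref{eq:natural} it is also isomorphic to $\Psi M$.
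\qed
\end{proof}

The proof shows why two parameters are needed: one direction carries the sweep, and the others hold the subspaces against which each slice is compared.

\section{Construction of the Functor}\label{sec:functor}

A banded diagram displays only finitely many arrows, so we need a compactness statement. Representations of quivers are taken with values in $\vect$.

\begin{lemma}[Gluing]\label{lem:glue}
Let $\Gamma$ be a quiver with countably many vertices. Suppose that an isomorphism class of representations is given for each finite subquiver, compatibly with restriction. Then some representation of $\Gamma$ restricts to all these classes, and it is unique up to isomorphism.
\end{lemma}

\begin{proof}
First let $\Gamma$ have finitely many vertices. Among the finite subquivers containing all vertices, choose $D_0$ whose representation $\rho_0$ has an endomorphism algebra of least dimension. For finite $D\supseteq D_0$, we can extend $\rho_0$ to a representation $\rho_D$ in the given class. By minimality, $\operatorname{End}\rho_D=\operatorname{End}\rho_0$. Two such extensions differ by an automorphism of $\rho_0$, which therefore fixes them both. So $\rho_D$ is unique, and the $\rho_D$ fit together. Any other solution can be made to agree with $\rho_0$ on $D_0$, and then agrees with every $\rho_D$.

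In general, apply this to the full subquiver on the first $n$ vertices. By uniqueness, the solution for $n+1$ can be chosen to extend the solution for $n$. This gives existence.

For two solutions, let $I_n\ne\emptyset$ be the set of isomorphisms between their restrictions to the first $n$ vertices. It is a torsor under the units of a finite-dimensional endomorphism algebra $A_n$. Units lift along surjections of finite-dimensional algebras. Hence the image of $I_m$ in $I_n$ is an orbit of the unit group of $\im(A_m\to A_n)$. These algebras stabilize as $m\to\infty$, and so do the nested orbits. The stable images map onto one another, so $\varprojlim I_n\ne\emptyset$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
We may replace $\Cat$ by a skeleton. Let $X_1,X_2,\dots$ list its objects, each infinitely often. Put $V_n=X_1\times\dots\times X_n$, with projections $p_j$. Let $\Gamma$ be the quiver with vertices $1,2,\dots$ and with one arrow $f_{lj}\colon j\to l$ for each $j\ne l$ and each $f\colon X_j\to X_l$. For $e=f_{lj}$, let $s_e\colon X_j\to V_n$ have component $1$ at $j$, component $f$ at $l$, and zero components elsewhere.

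\paragraph{Step 1: a representation of $\Gamma$.}
Let $D$ be a finite subquiver with vertices at most $n$. Choose a diagram banded over $V_n$ that displays $p_j$ and $s_e$ for all vertices $j$ and arrows $e$ of $D$. Put $\rho(j)=W/Z(p_j)$, and write $[v]_j$ for the class of $v\in W$. Since $p_j$ has a right inverse, Lemma~\ref{lem:exchange}(a), after an enlargement, gives $\dim\rho(j)=\varphi(X_j)$. For $e=f_{lj}$ the same lemma shows that $W(s_e)\to\rho(j)$ is bijective. So we can define
\[
\rho(e)[v]_j=[v]_l\qquad(v\in W(s_e)).
\]

Consider a second choice, over $V_{n'}$ with $n'\ge n$. The arrow $V_n\to V_{n'}$ that appends zero components is compatible with all $s_e$ and $p_j$. The map $\theta$ of Lemma~\ref{lem:join} induces injections between the two versions of each $\rho(j)$, and these are bijections by dimension. They commute with the maps $\rho(e)$, because $\theta W_1(s_e)=W_2(s_e)$. Thus the class of $\rho$ depends only on $D$, and it is compatible with restriction. Lemma~\ref{lem:glue} gives a representation $\rho$ of $\Gamma$.

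\paragraph{Step 2: the composition law.}
Let $e=f_{lj}$, and let $s$ be any displayed arrow into $V_n$ with $p_ls=fp_js$. Apply Lemma~\ref{lem:exchange}(b) with $s'=s_e$, $p=p_j$ and $q=p_l$. For each $v\in W(s)$ it gives $v'\in W(s_e)$ with $[v']_j=[v]_j$ and $[v']_l=[v]_l$. Therefore
\begin{equation}\label{eq:transport}
\rho(f_{lj})[v]_j=[v]_l\qquad\text{for all }v\in W(s).
\end{equation}
Let $j,l,m$ be distinct, and take $s\colon X_j\to V_n$ with components $1,f,gf$ at $j,l,m$. Since $W(s)$ maps onto $\rho(j)$, three applications of \eqref{eq:transport} give
\begin{equation}\label{eq:compose}
\rho(g_{ml})\,\rho(f_{lj})=\rho\bigl((gf)_{mj}\bigr).
\end{equation}
If $X_j=X_l$, taking components $1,1$ at $j,l$ similarly gives $\rho(1_{jl})\rho(1_{lj})=1$. Each of these identities involves a finite subquiver, so it holds in the glued representation.

For an object $X$, the maps $\rho(1_{lj})$ therefore identify all spaces $\rho(j)$ with $X_j=X$ consistently. Call the resulting space $F(X)$. By \eqref{eq:compose}, the map $\rho(f_{lj})$ is unchanged under these identifications when one index is replaced by a new index for the same object. Passing through two new indices shows that it depends only on $f$. Call it $F(f)$. Then $F(1)=1$, and \eqref{eq:compose} gives $F(g)F(f)=F(gf)$. Finally $F(0)=0$, since $\varphi(0)=0$.

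\paragraph{Step 3: $F$ induces $\Psi$.}
Let $M$ be a diagram on $T$. Assign distinct indices to the points $z\in T$ so that the $M(z)$ become separate factors of some $V_n$. We denote the index of $z$ by $z$ as well. Take the banded diagram of Proposition~\ref{prop:read}. Enlarge it to display all $s_z$ and $p_z$, and all $s_e$ for the arrows $e$ given by the maps $M(z\le w)$, $z\ne w$.

By \eqref{eq:monotone}, $Z(b_z)\subseteq Z(p_z)$ and $W(s_z)\subseteq W(a_z)$. So there are maps
\[
W(s_z)\to G(z)\to W/Z(p_z)=\rho(z).
\]
The composite is bijective, because $p_zs_z=1$. All three spaces have dimension $\varphi(M(z))$, so both maps are bijective.

For $z<w$ and $v\in W(s_z)$, the structure map of $G$ sends the class of $v$ to the class of $v$. Since $p_ws_z=M(z\le w)\,p_zs_z$, equation \eqref{eq:transport} says that $\rho(M(z\le w))$ does the same. Hence $\Psi M\cong G\cong F\circ M$. By Lemma~\ref{lem:grid}, this holds on all of $\Pers_d(\Cat)$.

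\paragraph{Step 4: uniqueness.}
Suppose that $F'$ also induces $\Psi$. In Step~1 we may take $F'\circ N$ as the representative of $\Psi N$. Then $F'(p_j)$ identifies $\rho(j)$ with $F'(X_j)$ and $\rho(f_{lj})$ with $F'(f)$. So $F$ and $F'$ define representations of $\Gamma$ that are isomorphic on every finite subquiver, and hence isomorphic by Lemma~\ref{lem:glue}. An isomorphism commutes with the arrows $1_{lj}$, so its component at $j$ depends only on $X_j$. It is thus a natural isomorphism $F\cong F'$.
\qed
\end{proof}

For simplicial sets, suppose in addition that $\Psi$ does not distinguish pointwise weakly equivalent diagrams. A weak equivalence $X\to Y$, viewed as a diagram, is weakly equivalent to the identity of $Y$. So $F$ inverts weak equivalences, and $\Psi$ is the persistent version of a homotopy functor.

\section{Classification by Exterior Powers}\label{sec:exterior}

For $\Cat=\vect$ we write $\varphi(n)$ for $\varphi(k^n)$. The \emph{rank invariant} of a module is the function $\rk M(z\le w)$. It determines the barcode along every line of positive slope, that is, the fibered barcode. Once Theorem~\ref{thm:main} is known, classical facts about functors apply; part~(a) below is the cross-effect decomposition of Eilenberg and Mac Lane \cite{EM54}.

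\begin{theorem}[Exterior powers are exhaustive]\label{thm:exterior}
Let $\Psi$ be an admissible operation with $d\ge2$ parameters.
\begin{enumerate}
\item[(a)] There are unique integers $c_1,c_2,\dots\ge0$ such that, for every $M$, the module $\Psi(M)$ has the rank invariant of $\bigoplus_i(\Lam^iM)^{\oplus c_i}$.
\item[(b)] If $k=\Q$, there are integers $m_\lambda\ge0$ such that $\Psi(M)\cong\bigoplus_\lambda(S_\lambda M)^{\oplus m_\lambda}$ for every $M$, where the $S_\lambda$ are the Schur functors. Thus $\Psi(M)$ is a direct summand of a sum of tensor products of exterior powers of $M$.
\item[(c)] If $k$ is a prime field and $\Psi$ never increases pointwise dimension, then $\Psi$ is zero or the identity.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $F$ induce $\Psi$. Factoring a linear map through its image gives $\rk F(f)=\varphi(\rk f)$.

(a) For $S\subseteq\{1,\dots,n\}$, let $e_S$ be the coordinate projection of $k^n$. Then $F(e_S)F(e_{S'})=F(e_{S\cap S'})$. Consequently the maps
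\[
\epsilon_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}F(e_{S'})
\]
are orthogonal idempotents with $\sum_{S'\subseteq S}\epsilon_{S'}=F(e_S)$. Taking ranks shows, by induction, that $\rk\epsilon_S$ is a number $c_{|S|}$ depending only on $|S|$. We obtain $c_0=0$ and
\begin{equation}\label{eq:binomial}
\varphi(n)=\sum_{i\ge1}c_i\binom ni,\qquad c_i\ge0 .
\end{equation}
Since $\rk\Lam^if=\binom{\rk f}{i}$, the claim follows. Equation \eqref{eq:binomial} determines the $c_i$.

(b) For $f\colon V\to V'$, let $u_f(v,v')=(v,v'+fv)$ on $V\oplus V'$. For each integer $m\ge1$, the map $u_f$ is conjugate to $u_{mf}=u_f^m$. So the finite set of eigenvalues of $F(u_f)$ equals the set of its $m$-th powers for every $m$. The eigenvalues are therefore roots of unity, and a common order $m$ shows that they all equal $1$.

Unipotent roots are unique in characteristic zero. Hence $F(u_{tf})=\exp(t\log F(u_f))$ for $t\in\Q$, which is polynomial in $t$. Now $u_{f+g}=u_fu_g$, and $f$ is the composite of $u_f$ with a fixed inclusion and a fixed projection. So $f\mapsto F(f)$ is a polynomial map. In characteristic zero, a functor on $\vect$ that is polynomial on morphisms is a direct sum of Schur functors \cite[Chapter~I, Appendix~A]{Mac95}. Each $S_\lambda$ is a summand of the tensor product of the exterior powers given by the columns of $\lambda$.

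(c) If $\varphi(n)\le n$ for all $n$, then $c_1\le1$ and $c_i=0$ for $i\ge2$. So $F$ preserves direct sums and is additive. Over a prime field it is then linear, and $F(V)\cong F(k)\otimes V$.
\qed
\end{proof}

The next result applies to every $\Cat$, and so to invariants of spaces that have nothing to do with homology.

\begin{theorem}[No admissible barcodes]\label{thm:nobarcode}
Let $d\ge2$ and let $\Psi\colon\Pers_d(\Cat)\to\Pers_d(\vect)$ be admissible and not identically zero. For every $n$, some $\Psi(M)$ has an indecomposable summand of dimension at least $n$ at some point. In particular, $\Psi(M)$ cannot be a direct sum of interval modules for all $M$.
\end{theorem}

\begin{proof}
Let $F$ induce $\Psi$, and choose $X$ with $F(X)\ne0$. Use the grid $\{1,\dots,n+1\}^2$, with any further factors trivial. Put $z_j=(j,n+1-j)$ for $1\le j\le n$, $c=(n,n)$ and $w=(n+1,n+1)$. Let $N(z)=\coprod_{j:\,z_j\le z}X$ for $z\ne w$, and let $N(w)=X$, with the fold maps into $w$.

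In $F\circ N$, each map from $z_j$ to $w$ is bijective. The combined map $\bigoplus_jFN(z_j)\to FN(c)$ is injective, as one sees by applying $F$ to the $n$ retractions of $N(c)$ onto its summands and using $F(0)=0$. Both properties pass to direct summands. So an indecomposable summand that is nonzero at $w$ has dimension at least $n$ at $c$.
\qed
\end{proof}

Within this setting, a nonzero stable barcode for several parameters must therefore depend on the scales in which the parameters are measured.

\section{Optimality: The One-Parameter Case}\label{sec:one}

We now show that $d\ge2$ is necessary, by finding all admissible operations for $d=1$. Here $d_I$ is the bottleneck distance $d_B$ \cite{Les15}.

Let $B=\{[b_r,d_r)\}_{r=1}^n$ with $b_1\le\dots\le b_n$, and let $\beta_B(s,t)$ be the number of bars containing $[s,t]$. For $1\le j<r$, let $e_r(j)$ be the $j$-th largest of $d_1,\dots,d_{r-1}$, and put $e_r(0)=\infty$. Define
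\[
P_jB=\bigl\{\,[\,b_r,\ \min\{d_r,e_r(j)\})\ :\ r>j\,\bigr\},
\]
discarding empty intervals. Thus $P_0B=B$. For $j\ge1$, $P_jB$ collects the entries of rank $j$ from all the anchored streams in Maruyama's decomposition of exterior-power barcodes \cite{Mar25}.

The $r$-th interval contains $[s,t]$ exactly when bar $r$ and at least $j$ earlier bars do. Hence, with $x_+=\max\{x,0\}$,
\begin{equation}\label{eq:peel}
\beta_{P_jB}=(\beta_B-j)_+ .
\end{equation}
So $P_jB$ is unaffected by tie-breaking and by empty bars in the list. The signed differences $P_{j-1}B-P_jB$ are the graded persistence diagrams of \cite{BBE22}.

\begin{theorem}[One-parameter classification]\label{thm:one}
The admissible operations on $\Pers_1(\vect)$ are exactly the sums
\[
\Psi=\bigoplus_{j\ge0}P_j^{\oplus m_j},\qquad m_j\in\{0,1,2,\dots\}.
\]
Equivalently, $\beta_{\Psi(B)}=\varphi\circ\beta_B$ for a convex sequence $\varphi$ of nonnegative integers with $\varphi(0)=0$. All of them are $1$-Lipschitz. Such an operation is induced by a functor if and only if it is a direct sum of exterior powers, and no $P_j$ with $j\ge1$ is of this kind.
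\end{theorem}

\begin{proof}
Let $\Psi$ be admissible. Restrict to two points and insert the image of the structure map between them. Lemmas~\ref{lem:grid} and~\ref{lem:split} then give $\beta_{\Psi(B)}=\varphi\circ\beta_B$.

For $j\ge1$, let $B$ consist of $[1,3)$, $[2,4)$ and $j-1$ copies of $[1,4)$. With $\beta=\beta_{\Psi(B)}$, the multiplicity of $[2,3)$ in $\Psi(B)$ is
\[
m_j:=\beta(2,2)-\beta(1,2)-\beta(2,3)+\beta(1,3)=\varphi(j+1)-2\varphi(j)+\varphi(j-1).
\]
So $m_j\ge0$. With $m_0=\varphi(1)$ we have $\varphi(n)=\sum_jm_j(n-j)_+$. A barcode is determined by its ranks, so \eqref{eq:peel} gives the stated form.

Conversely, each such sum is finite on a given barcode and commutes with rescalings. It suffices to show that $P_j$ is $1$-Lipschitz, for which we interpolate as in \cite{CEM06}. Given a matching of cost $\varepsilon$ between $B$ and $B'$, pair each unmatched bar with an empty bar at its midpoint, and move all endpoints linearly over unit time. The time interval splits into finitely many closed pieces, on each of which one birth order is valid. On a piece, every endpoint in the definition of $P_j$ moves at speed at most $\varepsilon$, because minima and order statistics are $1$-Lipschitz. Summing over the pieces gives $d_B(P_jB,P_jB')\le\varepsilon$.

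If a functor induces $\Psi$, then \eqref{eq:binomial} holds, and so $\Psi=\bigoplus_i(\Lam^i)^{\oplus c_i}$. For $j\ge1$ the sequence $(n-j)_+$ is not of that form: linear growth forces $c_i=0$ for $i\ge2$, and the value at $n=1$ forces $c_1=0$.
\qed
\end{proof}

For $\Lam^i$ with $i\ge2$ we get $m_0=0$ and $m_j=\binom{j-1}{i-2}$, which are the multiplicities found in \cite{Mar25}. So the layers of that decomposition are individually stable, and together with the identity they generate every admissible operation on barcodes.

The other hypotheses of Theorem~\ref{thm:main} are also needed. Without continuity, one can keep indecomposable modules and send all others to $0$. Without equivariance, one can take $z\mapsto\im M(z\le z+(1,\dots,1))$. Without bounded support, one can take the submodule of elements that eventually die. None of these is a functor applied pointwise.

\section{The Information in the Top-$K$ Length Vectors}\label{sec:topk}

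Following \cite{Mar25}, let $\mathbf L_K(B,i)$ list the $K$ largest bar lengths of $\Lam^iB$, padded with zeros. The $j$-th persistence landscape $\lambda_j^B(t)$ is the $j$-th largest of the numbers $\min\{t-b_r,d_r-t\}_+$, or $0$ if there are fewer than $j$ bars \cite{Bub15}. We write $|\cdot|$ for Lebesgue measure.

\begin{theorem}[Universality of the Top-$K$ vectors]\label{thm:topk}
For barcodes $B,B'\in\Pers_1(\vect)$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\mathbf L_K(B,i)=\mathbf L_K(B',i)$ for all $i,K\ge1$.
\item[(b)] $\Psi(B)$ and $\Psi(B')$ have the same multiset of bar lengths for every admissible operation $\Psi$.
\item[(c)] $|\{\lambda_j^B>h\}|=|\{\lambda_j^{B'}>h\}|$ for all $j\ge1$ and $h>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For any barcode $C$ and $h>0$,
\[
\sum_{[b,d)\in C}(d-b-h)_+=\int\beta_C(t,t+h)\,dt .
\]
As a function of $h$, the left side determines the multiset of lengths and is determined by it. Put
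\[
v_j(h)=|\{t:\beta_B(t,t+h)\ge j\}|=|\{\lambda_j^B>h/2\}|.
\]
For $C=\Psi(B)$, Theorem~\ref{thm:one} turns the right side into $\sum_{j\ge1}(\varphi(j)-\varphi(j-1))\,v_j(h)$. Hence (c) implies (b), and (b) contains (a).

For $\Psi=\Lam^i$ the sum is $\sum_{j\ge i}\binom{j-1}{i-1}v_j(h)$. This system is unitriangular, and only finitely many $v_j$ are nonzero. So it determines the $v_j$, and (a) implies (c).
\qed
\end{proof}

No admissible operation can therefore make bar lengths more discriminative than the exterior powers already do. What these features retain of each landscape is the measure of its superlevel sets.

\section{Conclusions}\label{sec:conclusion}

For two or more parameters, continuity and equivariance under rescaling force a module-valued invariant to be a functor applied pointwise (Theorem~\ref{thm:main}). This singles out the exterior powers among operations on persistence modules (Theorem~\ref{thm:exterior}) and excludes admissible barcodes (Theorem~\ref{thm:nobarcode}). One parameter allows further operations (Theorem~\ref{thm:one}), but their bar lengths contain nothing beyond the Top-$K$ vectors of the exterior powers (Theorem~\ref{thm:topk}).

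Two extensions remain open. The first is to modules with unbounded support, where the values at infinity must enter the answer. The second is to invariants defined only on filtrations, since our proof uses diagrams whose maps need not be inclusions.

\end{document}
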